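# A short solution of the sequential multi-hypothesis testing problem for compound Poisson processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** A compound Poisson process obeys one of finitely many simple hypotheses, each with a positive arrival rate. Observation has a positive cost per unit time, and wrong decisions are penalized. Dayanik, Poor and Sezer showed that a hitting time of the posterior process minimizes the Bayes risk, that the acceptance regions are closed and convex, and that the minimum risk is the uniform limit of the iterates of an explicit operator. We give a short, self-contained proof of these results from one first-arrival identity. The argument also replaces their error bound of order $n^{-1/2}$ by a geometric one.

*Mathematics Subject Classification.* Primary 62L10; Secondary 62L15, 62C10, 60G40.

*Key words and phrases.* Sequential testing, compound Poisson process, optimal stopping, concave operator.

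## 1. Introduction

A compound Poisson process $X_t=\sum_{k\le N_t}Y_k$, with marks $Y_k$ in $\mathbb R^m\setminus\{0\}$, is observed from time zero on. Its arrival rate and mark distribution are given by one of the hypotheses
$$H_j:(\lambda,\nu)=(\lambda_j,\nu_j),\qquad j\in I\triangleq\{1,\dots,M\},\qquad 0<\lambda_1\le\dots\le\lambda_M .$$
The distributions $\nu_j$ are arbitrary. The index $\Theta$ of the true hypothesis has a prior distribution $\pi$ in the simplex $E\triangleq\{\pi\in[0,1]^M:\sum_j\pi_j=1\}$.

The observer chooses a stopping time $\tau$ and a decision $d\in I$ based on the data up to $\tau$. Deciding on $H_i$ when $H_j$ is true costs $a_{ij}\ge0$. Given sampling cost rates $c_j>0$ and a discount rate $\rho\ge0$, the Bayes risk of the strategy $s=(\tau,d)$ and the minimum Bayes risk are
$$R(\pi,s)\triangleq\mathbb E^\pi\Big[c_\Theta\int_0^\tau e^{-\rho t}dt+\mathbf 1_{\{\tau<\infty\}}e^{-\rho\tau}a_{d\Theta}\Big],\qquad V(\pi)\triangleq\inf_sR(\pi,s).\tag{1.1}$$
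In the *standard case* $c_j=1$, $\rho=0$ and $a_{ii}=0$, so the risk is the expected sampling time plus the expected cost of error. The extra parameters do not lengthen the proof, and they let us treat two other risks in Section 6.

The discrete-time theory goes back to Arrow, Blackwell and Girshick (1949) and Wald and Wolfowitz (1950). For two hypotheses, Peskir and Shiryaev (2000) treated the simple Poisson process, Gapeev (2002) a model with exponential marks, and Dayanik and Sezer (2006) general marks. Dayanik, Poor and Sezer (2008), cited below as DPS, solved the problem for every $M$. They iterate a first-jump operator $J_0$ of the kind introduced by Gugerli (1986). Ludkovski and Sezer (2012) follow the same plan for a hidden Markov model on a finite horizon. In discrete time, Peng, Stachurski and Yang (2026) give an order-theoretic treatment of undiscounted stopping under a termination assumption, and apply it to two hypotheses.

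The proof in DPS uses the strong Markov property of the posterior process and a representation theorem for its stopping times, and runs through three probabilistic inductions. Separate arguments bound the truncation error, show that $J_0$ preserves concavity and continuity, and locate the stopping region near the vertices of $E$. This paper obtains their solution, stated as Theorem 2.1, from three short facts.

1. With unnormalized likelihoods, the risk is linear in the prior, and Tonelli's theorem splits it at the first arrival (Lemma 2.2). This places $V$ between $J_0^n0$ and $J_0^nh$, where $h$ is the cost of stopping at once.
2. We have $J_00\ge\min\{h,\kappa\}$ for an explicit $\kappa>0$ (Lemma 3.2). This one inequality gives the convergence rate, the fixed-point equation and the behavior near the vertices.
3. Between arrivals, the excess of $h$ over $V$ is the gap between a continuous function of time and its future minimum (Lemma 4.1). This gives the optimality of the hitting time.

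The proof of the theorem uses no Markov property of the posterior, no martingale, and no result from optimal stopping theory.

The devices themselves have precedents. Novikov (2009) works with unnormalized densities and Fubini's theorem in discrete time. Deriving concavity from the linearity of the risk is due to Arrow, Blackwell and Girshick (1949), and recursive lower bounds for the Bayes risk appear in Hoeffding (1960). The induction in Proposition 3.3 is the standard one for monotone concave operators (Krasnosel'skii 1964, Du 1990); Lincoln and Rantzer (2006) have a related estimate for value iteration. The truncation in Proposition 4.2 comes from negative dynamic programming (Strauch 1966). The contribution here is to reduce the continuous-time problem to these devices.

Section 2 states the theorem and proves the first-arrival identity. Sections 3 and 4 prove the theorem. Section 5 shows that the geometric ratio is sharp, and Section 6 covers the two alternative risks of DPS. The appendix checks that our definitions agree with the usual ones.

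## 2. Problem description

Let $\Omega$ be the set of sequences $\omega=(u_k,y_k)_{k\ge1}$ of interarrival times $u_k>0$ and marks $y_k\ne0$ with $\sum_ku_k=\infty$. The arrival times are $\sigma_n\triangleq u_1+\dots+u_n$, with $\sigma_0=0$ and $\sigma_\infty=\infty$. Let $p_j$ be a finite density of $\nu_j$ with respect to $\mu\triangleq\sum_j\nu_j$. Under $\mathbb P_j$ the pairs $(u_k,y_k)$ are independent with density $\lambda_je^{-\lambda_ju}p_j(y)$, and $\mathbb P^\pi$ makes $\Theta=j$ with probability $\pi_j$ and then draws $\omega$ from $\mathbb P_j$.

A *strategy* is a measurable map $s=(\tau,d):\Omega\to[0,\infty]\times I$ such that
$$\tau(\omega)<\infty\ \text{ and }\ X(\omega')=X(\omega)\text{ on }[0,\tau(\omega)]\quad\Longrightarrow\quad s(\omega')=s(\omega).\tag{2.1}$$
This is the usual notion of admissibility; see the appendix. For $0\le n\le\infty$, let $V_n(\pi)$ be the infimum of $R(\pi,s)$ over strategies with $\tau\le\sigma_n$. Then $V_0\ge V_1\ge\dots\ge V_\infty=V\ge0$.

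For $z\in[0,\infty)^M$ write $|z|\triangleq\sum_jz_j$. We extend every function $w$ on $E$ by $w(z)\triangleq|z|\,w(z/|z|)$ and $w(0)\triangleq0$. In particular, adding a constant $\varepsilon$ on $E$ adds $\varepsilon|z|$ to the extension. The terminal costs and the best decision are
$$h_i(z)\triangleq\sum_ja_{ij}z_j,\qquad h\triangleq\min_ih_i,\qquad\delta(z)\triangleq\min\{i:h_i(z)=h(z)\}.$$

Define
$$x(t,z)\triangleq\big(e^{-(\lambda_j+\rho)t}z_j\big)_{j\in I},\qquad x(\infty,z)\triangleq0,\qquad g(y,z)\triangleq\big(\lambda_jp_j(y)z_j\big)_{j\in I}.$$
The weighted likelihood process started at $z$ is
$$Z_t\triangleq\Big(z_je^{-(\lambda_j+\rho)t}\prod_{k\le N_t}\lambda_jp_j(Y_k)\Big)_{j\in I},\qquad Z_\infty\triangleq0.$$
It follows the flow $x$ between arrivals and jumps by the map $g(Y_k,\cdot)$ at $\sigma_k$. If $z=\pi$, then $\mathbb P^\pi$-almost surely $Z_t\ne0$ for all finite $t$, and $\Pi(t)\triangleq Z_t/|Z_t|$ is the posterior distribution of $\Theta$ by Bayes' formula.

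For a bounded Borel function $w$ on $E$ and $t\in[0,\infty]$, put
$$Jw(t,z)\triangleq\int_0^t\Big[c\cdot x(u,z)+\int w\big(g(y,x(u,z))\big)\mu(dy)\Big]du+h(x(t,z)),\tag{2.2}$$
$$J_0w(z)\triangleq\min_{t\in[0,\infty]}Jw(t,z).$$
In the standard case these are the operators (3.4)–(3.5) of DPS. The bracket in (2.2) is $O(e^{-\lambda_1u})$, so $Jw(\cdot,z)$ is continuous on $[0,\infty]$. Hence the minimum is attained and equals the infimum over rational $t$, and $J_0w$ is again homogeneous, Borel and bounded on $E$.

Finally, let
$$\|h\|\triangleq\max_Eh,\qquad\kappa\triangleq\frac{\min_jc_j}{\lambda_M+\rho},\qquad q\triangleq1-\frac{\kappa}{\max\{\kappa,\|h\|\}}\in[0,1).$$
DPS state their solution in several pieces: Propositions 3.2, 3.7, 3.9 and 3.16, Corollaries 3.8 and 3.17, and the description of the stopping regions in their Section 4. The next theorem and Corollary 4.3 contain these statements.

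**Theorem 2.1.** *Assume $\lambda_1>0$, $c_j>0$, $\rho\ge0$ and $a_{ij}\ge0$. The following hold on $E$.*

*(i) For every finite $n$, we have $V_n=J_0^nh$ and $0\le V_n-V\le\|h\|\,q^n$.*

*(ii) The functions $V_n$ and $V$ are concave and continuous. Moreover $V=J_0V$. Among the bounded Borel solutions of $w=J_0w$, the function $V$ is the largest and the only nonnegative one.*

*(iii) Let $1\le n\le\infty$ and $\varepsilon\ge0$. Stopping at*
$$U^{(n)}_\varepsilon\triangleq\inf\{t\ge0:h(\Pi(t))\le V_n(\Pi(t))+\varepsilon\}$$
*and deciding $\delta(\Pi(U^{(n)}_\varepsilon))$ has risk at most $V_n(\pi)+\varepsilon$. In particular, $U_\varepsilon\triangleq U_\varepsilon^{(\infty)}$ is $\varepsilon$-optimal and $U_0$ is optimal.*

*(iv) The sets $\Gamma_{n,i}\triangleq\{V_n=h_i\}$, $0\le n\le\infty$, are closed, convex and decreasing in $n$. The stopping region $\Gamma_\infty\triangleq\{V=h\}=\bigcup_i\Gamma_{\infty,i}$ contains $\{h\le\kappa\}$.*

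To count only the costs paid before the $n$th arrival, set
$$R_n(z,s)\triangleq\sum_jz_j\,\mathbb E_j\Big[c_j\int_0^{\tau\wedge\sigma_n}e^{-\rho v}dv+\mathbf 1_{\{\tau<\sigma_n\}}e^{-\rho\tau}a_{dj}\Big],\qquad0\le n\le\infty,$$
with $0\cdot\infty=0$. Then $R_0=0$ and $R_n\uparrow R_\infty=R$. We write $(u,y,\omega)$ for the sequence that begins with $(u,y)$ and continues with $\omega$.

**Lemma 2.2.** *Every strategy $s$ has a deadline $t\in[0,\infty]$, a decision $i\in I$ and continuation strategies $s^{u,y}=(\tau^{u,y},d^{u,y})$, $u\le t$, such that*
$$s(u,y,\omega)=\begin{cases}(t,\,i),&u>t,\\ \big(u+\tau^{u,y}(\omega),\,d^{u,y}(\omega)\big),&u\le t.\end{cases}\tag{2.3}$$
*Conversely, (2.3) defines a strategy for any $t$, $i$ and jointly measurable family of strategies $s^{u,y}$. For $0\le n\le\infty$,*
$$R_{n+1}(z,s)=\int_0^t\Big[c\cdot x(u,z)+\int R_n\big(g(y,x(u,z)),s^{u,y}\big)\mu(dy)\Big]du+h_i(x(t,z)).\tag{2.4}$$

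*Proof.* If $\tau\ge\sigma_1$ everywhere, take $t=\infty$ and any $i$. Otherwise choose $\omega_0$ with $\tau(\omega_0)<\sigma_1(\omega_0)$, and let $(t,i)\triangleq s(\omega_0)$. By (2.1), $s=(t,i)$ on $\{\sigma_1>t\}$. A path with $\tau<\sigma_1\le t$ would agree with $\omega_0$ up to its own stopping time and so force $\tau(\omega_0)<t$. Hence $\tau\ge\sigma_1$ on $\{\sigma_1\le t\}$, and (2.3) defines maps $s^{u,y}$ with $\tau^{u,y}\ge0$. A map of the form (2.3) satisfies (2.1) exactly when every $s^{u,y}$ does. This proves the first two claims.

Under $H_j$, the cost counted by $R_{n+1}$ on the path $(u,y,\omega)$ is
$$c_j\int_0^{t\wedge u}e^{-\rho v}dv+\mathbf 1_{\{u\le t\}}e^{-\rho u}\,C+\mathbf 1_{\{u>t\}}e^{-\rho t}a_{ij},$$
where $C$ is the cost of $s^{u,y}$ on $\omega$ counted by $R_n$. Integrate against $\lambda_je^{-\lambda_ju}p_j(y)\,du\,\mu(dy)\,\mathbb P_j(d\omega)$, multiply by $z_j$, and sum over $j$. By Tonelli's theorem the three terms become those of (2.4). $\square$

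## 3. Successive approximations

The map $w\mapsto Jw(t,z)$ is affine and nondecreasing, and $Jw(0,z)=h(z)$. Therefore $J_0$ is nondecreasing and concave as a function of $w$, and $J_0w\le h$.

**Proposition 3.1.** *For every finite $n$, we have $J_0^n0\le V\le V_n=J_0^nh$.*

*Proof.* Put $v_n\triangleq J_0^nh$. We claim that $R(\cdot,s)\ge J_0^n0$ for all $s$, and that $R(\cdot,s)\ge v_n$ if $\tau\le\sigma_n$. Both hold for $n=0$, since a strategy with $\tau=0$ has a constant decision. By (2.4), if $R(\cdot,s^{u,y})\ge w$ for all continuations, then $R(z,s)\ge Jw(t,z)\ge J_0w(z)$. Since $\tau\le\sigma_{n+1}$ implies $\tau^{u,y}\le\sigma_n$, both claims follow by induction.

It remains to attain $v_n$. Let $r_n(z)$ be the least minimizer of $Jv_n(\cdot,z)$. It is Borel, because $r_n(z)\le t$ exactly when $\min_{[0,t]}Jv_n(\cdot,z)=v_{n+1}(z)$. Let $s_0(z)\triangleq(0,\delta(z))$, and let $s_{n+1}(z)$ have deadline $r_n(z)$, decision $\delta(x(r_n(z),z))$ and continuations $s_n(g(y,x(u,z)))$. By induction, $s_n(z)$ is measurable in $(z,\omega)$, stops by time $\sigma_n$, and has risk $v_n(z)$, since (2.4) gives
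$$R(z,s_{n+1}(z))=Jv_n(r_n(z),z)=v_{n+1}(z).\qquad\square$$

**Lemma 3.2.** *On $E$ we have $J_00\ge\min\{h,\kappa\}\ge(1-q)h$.*

*Proof.* Let $\Lambda\triangleq\lambda_M+\rho$. Then $x(u,\pi)\ge e^{-\Lambda u}\pi$ in every coordinate, and $h$ is homogeneous and nondecreasing in every coordinate. So
$$J0(t,\pi)\ge(1-e^{-\Lambda t})\,\kappa+e^{-\Lambda t}h(\pi)\ge\min\{h(\pi),\kappa\}.$$
The second inequality holds because $1-q\le1$ and $(1-q)\|h\|\le\kappa$. $\square$

**Proposition 3.3.** *For every finite $n$, we have $J_0^n0\ge(1-q^n)V_n$.*

*Proof.* Both sides vanish for $n=0$. If the claim holds for $n$, then the monotonicity and concavity of $J_0$, Lemma 3.2 and $h\ge V_{n+1}$ give
$$J_0^{n+1}0\ge J_0\big((1-q^n)V_n+q^n\cdot0\big)\ge(1-q^n)V_{n+1}+q^n(1-q)h\ge(1-q^{n+1})V_{n+1}.\qquad\square$$

*Proof of Theorem 2.1 (i) and (ii).* The two propositions give
$$(1-q^n)V_n\le J_0^n0\le V\le V_n=J_0^nh\le h.\tag{3.1}$$
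This proves (i), and shows that both $J_0^n0$ and $J_0^nh$ converge to $V$ uniformly on $E$.

For finite $n$, the function $V_n$ is by definition an infimum of linear functions of $\pi$. Their coefficients lie between $0$ and $n\max_j(c_j/\lambda_j)+\max_{i,j}a_{ij}$, because $\mathbb E_j\sigma_n=n/\lambda_j$. Thus $V_n$ is concave and Lipschitz, and the uniform limit $V$ is concave and continuous.

Applying $J_0$ to (3.1) gives $J_0^{n+1}0\le J_0V\le J_0^{n+1}h$, so $J_0V=V$. If $w=J_0w$, then $w\le h$, and hence $w\le J_0^nh\to V$. If also $w\ge0$, then $w\ge J_0^n0\to V$. $\square$

## 4. Solution

We begin with the motion between arrivals, which is deterministic.

**Lemma 4.1.** *Let $w$ be bounded and Borel on $E$, and let $F\triangleq Jw(\cdot,z)$. Then*
$$(h-J_0w)(x(t,z))=F(t)-\min_{[t,\infty]}F,\qquad t\in[0,\infty].\tag{4.1}$$

*Proof.* Both sides vanish at $t=\infty$. For finite $t$, the identity $x(t+u,z)=x(u,x(t,z))$ gives
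$$F(t+t')=F(t)-h(x(t,z))+Jw(t',x(t,z)).$$
Minimize over $t'\in[0,\infty]$. $\square$

Since $\int|g(y,z)|\,\mu(dy)=\sum_j\lambda_jz_j$ and $\int_0^t\lambda_jx_j(u,z)\,du\le z_j-x_j(t,z)$, we also have
$$J(w+\varepsilon)(t,z)\le Jw(t,z)+\varepsilon\big(|z|-|x(t,z)|\big),\qquad\varepsilon\ge0.\tag{4.2}$$

**Proposition 4.2.** *Let $w$ be bounded and Borel on $E$, and suppose that $W\triangleq J_0w$ is continuous and $0\le W\le w$. Fix $\varepsilon\ge0$ and let*
$$D\triangleq\{z:h(z)\le W(z)+\varepsilon|z|\}.$$
*Let $U$ be the first time that $Z$, started at $z$, lies in $D$. Then $s(z)\triangleq(U,\delta(Z_U))$ is a strategy, and $R(z,s(z))\le W(z)+\varepsilon|z|$.*

*Proof.* The set $D$ is closed and contains $0$. So $r(z)\triangleq\min\{t\in[0,\infty]:x(t,z)\in D\}$ exists, and it is Borel because the sets $\{r\le t\}$ are closed. We have $U=\sigma_k+r(Z_{\sigma_k})$ for the first $k\ge0$ with $r(Z_{\sigma_k})<u_{k+1}$, and $U=\infty$ if there is no such $k$. Thus $s(z)$ is measurable in $(z,\omega)$ and satisfies (2.1). Its deadline is $r=r(z)$, its decision is $\delta(x(r,z))$, and its continuations are $s(g(y,x(u,z)))$.

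Let $t^*$ minimize $F=Jw(\cdot,z)$. The right side of (4.1) vanishes at $t^*$, so $r\le t^*$. Hence $\min_{[r,\infty]}F=W(z)$, and (4.1) at time $r$ gives
$$Jw(r,z)\le W(z)+\varepsilon|x(r,z)|.\tag{4.3}$$

We now show that $R_n(z,s(z))\le W(z)+\varepsilon|z|$ for all $z$ and all finite $n$. This is clear for $n=0$. If it holds for $n$, then (2.4) and $W\le w$, followed by (4.2) and (4.3), give
$$R_{n+1}(z,s(z))\le J(w+\varepsilon)(r,z)\le W(z)+\varepsilon|z|.$$
Let $n\to\infty$. $\square$

*Proof of Theorem 2.1 (iii) and (iv).* For (iii), apply Proposition 4.2 with $w=V_{n-1}$, or with $w=V$ if $n=\infty$. Then $W=V_n$, and by homogeneity $U=U^{(n)}_\varepsilon$ almost surely.

For (iv), since $V_n\le h_i$, we have $\Gamma_{n,i}=\{V_n-h_i\ge0\}$. This is a superlevel set of a continuous concave function that decreases in $n$. Finally, $h\ge V\ge J_00\ge\min\{h,\kappa\}$, so $V=h$ wherever $h\le\kappa$. $\square$

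The theorem is now proved. The quantitative statements of DPS follow by specialization.

**Corollary 4.3.** *In the standard case, let $A\triangleq\sum_{i,j}a_{ij}$ and $\bar a_i\triangleq\max_ka_{ik}$.*

*(a) For $n\ge1$, we have $0\le V_n-V\le A^{3/2}\sqrt{\lambda_M/n}$.*

*(b) For $\varepsilon\ge0$, we have $\mathbb E^\pi U_\varepsilon\le A$ and $\mathbb E^\pi N_{U_\varepsilon}\le\lambda_MA$.*

*(c) If $(1-\pi_i)\bar a_i\le1/\lambda_M$, then $\pi\in\Gamma_\infty$. If also $(1-\pi_i)\bar a_i\le\pi_i\min_{j\ne i}a_{ji}$, then $\pi\in\Gamma_{\infty,i}$.*

*Proof.* Here $\kappa=1/\lambda_M$ and $\|h\|\le A$. If $q>0$, then $q^n\le e^{-n/(\lambda_MA)}\le\sqrt{\lambda_MA/n}$, which gives (a). For (b), use $U_\varepsilon\le U_0$ and $\mathbb E^\pi U_0\le V(\pi)\le A$, together with Wald's identity $\mathbb E_jN_\tau=\lambda_j\mathbb E_j\tau$; see (6.1). For (c), use $h(\pi)\le h_i(\pi)\le(1-\pi_i)\bar a_i$ and $h_j(\pi)\ge\pi_ia_{ji}$. $\square$

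The neighborhoods of the vertices in (c) contain those of Proposition 4.1 of DPS, which require at least $(1-\pi_i)\bar a_i\le1/(2\lambda_M)$.

### 4.1. Nearly-optimal strategies

The rule $U^{(n)}_\varepsilon$ needs only $V_n$. By Theorem 2.1 its risk is at most $V+\varepsilon+\|h\|q^n$.

One can also use the strategies $s_n$ of Proposition 3.1 with inexact deadlines. Suppose each $r_k$ is Borel and $JV_k(r_k(z),z)\le V_{k+1}(z)+\varepsilon_k|z|$. Then (2.4) and (4.2) give, by induction,
$$R(z,s_n(z))\le V_n(z)+(\varepsilon_0+\dots+\varepsilon_{n-1})|z|.$$
The rules $S_n^\varepsilon$, $\varepsilon>0$, of DPS have this form, with tolerances that sum to $\varepsilon$.

### 4.2. Computing the successive approximations

The minimization in $J_0$ can be confined to a bounded interval. If $w\ge0$ and $t\ge T$, then $Jw(t,\pi)\ge Jw(T,\pi)-h(x(T,\pi))$. Minimizing over $[0,T]$ therefore adds at most $\|h\|e^{-\lambda_1T}$. By (4.2), $n$ such steps add at most $n$ times this amount.

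If the rates are distinct and $a_{ii}=0$ for all $i$, a fixed interval gives the exact minimum. Choose $L>0$ with $(M-1)e^{-L}\max_{i,j}a_{ij}\le\kappa$, and put $T\triangleq\sum_{i<j}2L/(\lambda_j-\lambda_i)$. For $i<j$ with $\pi_i\pi_j>0$, the affine function $t\mapsto\log(x_i(t,\pi)/x_j(t,\pi))$ lies in $(-L,L)$ on an open interval of length $2L/(\lambda_j-\lambda_i)$. These intervals cannot cover $[0,T]$.

At an uncovered time $t\le T$, one coordinate of $x=x(t,\pi)$ is at least $e^L$ times every other, so $h(x)\le\kappa|x|$. For $w\ge0$, Lemma 3.2 gives $J_0w(x)=h(x)$. By (4.1), $Jw(\cdot,\pi)$ attains its minimum in $[0,t]$.

## 5. An example

Consider the standard case with $M=2$, $\lambda_1=\lambda_2=1$ and $a_{12}=a_{21}=2b$, where $b>1$. Then $\|h\|=b$ and $q=1-1/b$. Fix $p\in(1/b,1)$. Under $H_j$, let a mark equal $j$ with probability $p$ and equal $3$ otherwise. Each arrival either reveals $\Theta$ or leaves the posterior unchanged.

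Every $V_n$ vanishes at the vertices. At $\pi=(\frac12,\frac12)$, formula (2.2) therefore gives $V_{n+1}(\pi)=\min\{b,\,1+(1-p)V_n(\pi)\}$ with $V_0(\pi)=b$. Hence
$$V(\pi)=1/p,\qquad V_n(\pi)-V(\pi)=(b-1/p)(1-p)^n.$$
As $p\downarrow1/b$, the ratio $1-p$ increases to $q$. So $q$ cannot be replaced in Theorem 2.1 by a smaller number that depends only on $\|h\|/\kappa$.

## 6. Alternative Bayes risks

DPS also consider
$$R'\triangleq\mathbb E^\pi\big[N_\tau+\mathbf 1_{\{\tau<\infty\}}a_{d\Theta}\big],\qquad R''\triangleq\mathbb E^\pi\Big[\sum_{k\le N_\tau}e^{-\rho\sigma_k}f(Y_k)+e^{-\rho\tau}a_{d\Theta}\Big],$$
where $\rho>0$ in $R''$ and $f^-$ is integrable under every $\nu_j$. Both reduce to (1.1) by the compensation formula
$$\mathbb E_j\sum_{k\le N_\tau}e^{-\rho\sigma_k}\varphi(Y_k)=\lambda_j\Big(\int\varphi\,d\nu_j\Big)\,\mathbb E_j\int_0^\tau e^{-\rho t}dt,\qquad\varphi\ge0,\ \rho\ge0.\tag{6.1}$$
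To see (6.1), first take $\varphi$ bounded. The sum up to time $t$, less its mean, has independent centered increments and so is a martingale. Apply optional sampling at $\tau\wedge t$, and then monotone convergence in $t$ and in $\varphi$.

Thus $R'$ is (1.1) with $c_j=\lambda_j$ and $\rho=0$. Theorem 2.1 applies with $\kappa=\lambda_1/\lambda_M$.

For $R''$, suppose first that every $m_j\triangleq\int f\,d\nu_j$ is finite. By (6.1) applied to $f^\pm$, the risk $R''$ has the form (1.1) with $c_j=\lambda_jm_j$. If all $m_j>0$, the theorem applies as it stands.

Otherwise choose $K>0$ with $c_j+\rho K>0$ for all $j$. Since $\rho\int_0^\tau e^{-\rho t}dt+e^{-\rho\tau}=1$, the risk $R''+K$ is (1.1) with data $c_j+\rho K$ and $a_{ij}+K$. The operator $\tilde J$ for these data satisfies $\tilde J(w+K)=Jw+K$ on $E$, and the shift changes neither the stopping rules nor the sets $\Gamma_{n,i}$. So parts (i)–(iii) and the first sentence of (iv) hold for $R''$, with two changes. The error bound becomes $(\|h\|+K)q^n$, with $q$ computed from the shifted data, and "nonnegative" becomes "at least $-K$".

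Finally, suppose that some $m_j=+\infty$. If $\pi_j>0$ for such a $j$, every positive deadline has infinite risk, and stopping at once is optimal. The remaining priors form a face of $E$ that $\Pi$ never leaves, and there the infinite $m_j$ can be replaced by $1$. The hitting rule is therefore still optimal. We make no continuity claim on all of $E$ in this case.

**Remark 6.1.** Two assertions made without proof in Section 6 of DPS are not reproduced, because they fail in general.

The first is the bound $A^{3/2}\sqrt{\lambda_M/(n-1)}$ for the truncation errors of $R'$ and $R''$. These errors do not change when all the $\lambda_j$ and $\rho$ are multiplied by one positive constant, so the bound would force them to vanish for $n\ge2$. They do not vanish for $R'$ in the example of Section 5, where $R'=R$, or for $R''$ with $a_{ij}=0$ and $f=-1$. The geometric bounds above take its place.

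The second is that the stopping region for $R''$ contains every vertex. If $m_i<0$, then at the $i$th vertex waiting forever has negative risk, so it is better than stopping.

## Appendix: agreement with the usual formulation

**Admissible strategies.** The following is a form of Galmarino's test. Let $(\mathcal F_t)$ be the natural filtration of $X$ on $\Omega$. Let $k_t\omega$ keep the arrivals of $\omega$ in $[0,t]$ and replace the later ones by arrivals at $t+1,t+2,\dots$ with a fixed mark. The map $k_t$ is $\mathcal F_t$-measurable. If $s$ satisfies (2.1), then
$$\{\tau\le t,\,d=i\}=k_t^{-1}\{\tau\le t,\,d=i\}\in\mathcal F_t.$$
So $\tau$ is a stopping time and $d$ is $\mathcal F_\tau$-measurable.

Conversely, let $X$ be defined on any sample space, and let $\xi$ map that space to $\Omega$ by recording interarrival times and marks. The natural filtration there is $\xi^{-1}\mathcal F_t$. Let $\tau'$ be a stopping time of it, and let $d'$ be a decision measurable at time $\tau'$. For rational $r>0$ choose $B_{i,r}\in\mathcal F_r$ with $\{\tau'\le r,\,d'=i\}=\xi^{-1}B_{i,r}$. Put
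$$\tau_i(\omega)\triangleq\inf\{r:\omega\in B_{i,r}\},\qquad\tau\triangleq\min_i\tau_i,\qquad d\triangleq\min\{i:\tau_i=\tau\}.$$
Then $\tau'=\tau\circ\xi$, and $d'=d\circ\xi$ on $\{\tau'<\infty\}$. Paths are right-continuous step functions, so two paths that agree on $[0,\tau(\omega)]$ agree on $[0,b]$ for some $b>\tau(\omega)$. They lie in the same sets $B_{i,r}$ for $r\le b$, and so have the same values of every $\tau_i\wedge b$. This gives (2.1).

**The posterior and the optimal stopping form.** On $\{N_t=n\}$, the data $(\sigma_k,Y_k)_{k\le n}$ have $\mathbb P_j$-density $e^{-\lambda_jt}\prod_{k\le n}\lambda_jp_j(y_k)$ with respect to a measure that does not depend on $j$. Bayes' formula gives $\mathbb P^\pi\{\Theta=j\mid\mathcal F_t\}=\Pi_j(t)$, since the factor $e^{-\rho t}$ cancels. Where $Z_t=0$, which is a null event, put $\Pi(t)\triangleq\pi$.

Each $\Pi_j$ is then a bounded right-continuous martingale. For $B\in\mathcal F_\tau$, optional sampling at $\tau\wedge t$ gives
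$$\mathbb P^\pi\{B,\ \tau\le t,\ \Theta=j\}=\mathbb E^\pi\big[\Pi_j(\tau);\,B,\ \tau\le t\big].$$
Take $B=\{d=i\}$, multiply by $a_{ij}$, sum over $i$ and $j$, and let $t\to\infty$. This yields
$$\mathbb E^\pi\big[\mathbf 1_{\{\tau<\infty\}}a_{d\Theta}\big]=\mathbb E^\pi\big[\mathbf 1_{\{\tau<\infty\}}h_d(\Pi(\tau))\big],$$
which is smallest for $d=\delta(\Pi(\tau))$. In the standard case it follows that
$$V(\pi)=\inf_\tau\mathbb E^\pi\big[\tau+\mathbf 1_{\{\tau<\infty\}}h(\Pi(\tau))\big],\qquad V_n(\pi)=\inf_\tau\mathbb E^\pi\big[\tau\wedge\sigma_n+h(\Pi(\tau\wedge\sigma_n))\big]$$
for finite $n$. The first formula is Proposition 2.1 of DPS, and the second is their definition of $V_n$.
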